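# A Folk Theorem for a Class of Major-Minor LQ Mean Field Games with Latent Processes

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study finite horizon linear-quadratic (LQ) games in which one major agent and many minor agents move a publicly observed process. Its latent part has drift $A_Ly^L+\Gamma$, where $\Gamma$ is a hidden Markov chain with positive transition rates. The major agent's control is unobserved and enters through a matrix $F_0$. Controls are unconstrained, square integrable and history dependent. We assume nondegenerate public noise, an injective control matrix in the major agent's state equation, convex costs (with a strictly convex running cost for the major agent), solvability of the minor agents' Riccati equation, and one generic nonvanishing condition.

We prove a dichotomy for the infinite population game. (i) If $A_LF_0$ is injective, the controls used by the major agent in exact Nash equilibria are dense in the space of all square integrable adapted controls. (ii) Otherwise they are nowhere dense. In the first case every control of the major agent, including the Stackelberg control, is also a limit of decentralized $\epsilon_N$-Nash equilibria of the finite games, with $\epsilon_N\to0$.

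## 2 Introduction

Major-minor mean field game theory was introduced for LQ systems by Huang [1] and extended to nonlinear systems in [2]. Firoozi, Caines and Jaimungal [3] added a common process, such as a price, which is driven by latent factors and moved by the agents. A related trading model is solved in [4]. In this literature a strategy is computed for the infinite population and justified by its $\epsilon$-Nash property. In [3], uniqueness is asserted among linear control laws.

Known results suggest that noise and a finite horizon leave little room for other equilibria. Without a major agent, closed-loop equilibria converge to weak mean field equilibria [5], while the folk theorem of [6] concerns ergodic costs. Sufficient noise gives uniqueness in monotone major-minor games [7, 8]. In repeated games with Brownian monitoring, a large player of known type who faces small players obtains only averages of static equilibrium payoffs [9]. The two-player game of [10] has a continuum of equilibria for special payoffs, but uniqueness is generic. Manipulation of Gaussian filters by hidden actions is studied in [11, 12]. We know of no earlier density theorem for finite horizon major-minor games.

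*Problem description:* We take the model of [3] with one minor type, no deterministic forcing and an affine latent drift, and we remove the restriction to linear laws. Minor agents observe the common process and the major agent's state, but not its control. We ask which behaviours of the major agent are compatible with equilibrium. Under Assumptions 1–4, Theorem 6 shows that all of them are, up to an arbitrarily small error, if and only if $A_LF_0$ is injective. For scalar systems satisfying these assumptions, this condition is $A_L\neq0$.

*Motivation:* A price that reverts to a latent level is a standard trading model. Under our assumptions, arbitrarily weak reversion lets a large trader approach its commitment cost without being able to commit. It also supports equilibria of arbitrarily high cost. Thus the Nash and $\epsilon$-Nash properties alone do not select the major agent's strategy. The theorem also gives existence of equilibria on every horizon on which the minor agents' Riccati equation is solvable, without solving major-minor consistency equations.

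*Methodology:* One combination of the public signals cannot be moved by the major agent, yet its future increments reveal information about that agent's past control. From it we build nonnegative penalties of small mean which make a prescribed control exactly optimal. The game has no transfers, so each penalty is paid by a rare and costly pulse of the major agent's own control. Each pulse is enforced by a later penalty, and these stages accumulate at the terminal time. Because minor agents react to announced pulses, payment cannot be postponed indefinitely.

Rare large penalties are due to Mirrlees [13], and Holmström and Milgrom [14] explain why they can fail when the agent reacts to the signal. The use of correlated signals comes from [15, 16], the value of delayed information from [17], proper scoring rules from [18], and punishments enforced by further punishments from [19].

Section 3 presents the model. Section 4 constructs the equilibria and proves the theorem. Section 5 concludes.

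## 3 Major-Minor Systems with a Common Process

### 3.1 Dynamics: Finite Population

States take values in $\mathbb R^n$ and controls in $\mathbb R^m$. On $[0,T]$, the major agent and the minor agents $i=1,\dots,N$ follow

$$dx^0_t=(A_0x^0_t+B_0u^0_t)dt+\sigma_0dw^0_t,\qquad dx^i_t=(Ax^i_t+Bu^i_t)dt+\sigma_1dw^i_t. \tag{1}$$

Let $x^{(N)},u^{(N)}$ be the averages over minor agents. The common process satisfies

$$dy_t=dy^L_t+(Fu^{(N)}_t+F_0u^0_t+Hx^{(N)}_t+H_0x^0_t)dt,\qquad dy^L_t=(A_Ly^L_t+\Gamma_t)dt+\sigma dw_t. \tag{2}$$

Here $y^L_0=0$, and $\Gamma$ is a Markov chain on $\{\gamma_1,\dots,\gamma_M\}\subset\mathbb R^n$ with generator $(v_{ij})$. The case $M=1$ is allowed. All agents observe $X=(y,x^0)$, and minor agent $i$ also observes $x^i$.

**Assumption 1.** The matrices $\sigma,\sigma_0$ are invertible, $B_0$ is injective, and $v_{ij}>0$ for $i\ne j$. The vector $X_0$ is deterministic. The $x^i_0$ are identically distributed, centred and square integrable. The initial states, the Wiener processes and $\Gamma$ are independent.

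### 3.2 Cost Functionals: Finite Population

With $z^i=(x^i,y)$, the agents minimize

$$\begin{aligned}J_0&=\mathbb E\Big[\tfrac12X_T^\top G_0X_T+\int_0^Tf_0(X_t,u^0_t)dt\Big],\qquad f_0(X,u)=\tfrac12X^\top Q_0X+X^\top N_0u+\tfrac12u^\top R_0u,\\ J_i&=\tfrac12\mathbb E\Big[z_T^{i\top}G_1z^i_T+\int_0^T\big(z^{i\top}_tQ_1z^i_t+2z^{i\top}_tN_1u^i_t+u^{i\top}_tR_1u^i_t\big)dt\Big].\end{aligned}\tag{3}$$

**Assumption 2.** The matrices $G_j,Q_j,R_j$ are symmetric, with $G_j\ge0$ and $R_j>0$ for $j=0,1$. Moreover, $Q_1-N_1R_1^{-1}N_1^\top\ge0$ and $Q_0-N_0R_0^{-1}N_0^\top>0$.

After a linear change of the major agent's control, we take $R_0=I$.

Let $\omega=(y^L,\sigma_0w^0)$. A profile of feedback laws is an *$\epsilon$-Nash equilibrium* if no agent gains more than $\epsilon$ by deviating while the others keep their laws. We allow every square integrable deviation adapted to $\omega$ and to the minor agents' initial states and noises.

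## 4 Major-Minor Mean Field Game Analysis

### 4.1 Mean Field Evolution

Let $\mathbb P$ be the law of $\omega$, let $(\mathcal F_t)$ be its filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put $g_j=(\sigma\sigma^\top)^{-1}\gamma_j$. In robust form [20], the filter $\pi^j_t=\mathbb P(\Gamma_t=\gamma_j\mid\mathcal F_t)$ is

$$\pi^j_t\propto e^{g_j\cdot y^L_t}\varrho^j_t,\qquad \dot\varrho^j_t=\sum_iv_{ij}e^{(g_i-g_j)\cdot y^L_t}\varrho^i_t-g_j\cdot\big(A_Ly^L_t+\tfrac12\gamma_j\big)\varrho^j_t,\qquad\varrho_0=\pi_0. \tag{4}$$

This defines $\pi$ on every bounded Borel path.

Set $\mu_t=(A_Ly^L_t+\sum_j\pi^j_t\gamma_j,\,0)$. The innovation $\omega-\int\mu\,dt$ is a Brownian motion with covariance $\Sigma=\operatorname{diag}(\sigma\sigma^\top,\sigma_0\sigma_0^\top)$. Its law $\mathbb W$ is equivalent to $\mathbb P$.

A process $u$, possibly on an extended probability space, is *nonanticipating* if for every $t$ its past up to $t$ is conditionally independent of $\omega$ given $\mathcal F_t$. Conditioning a function of $\omega$ on the past of $(\omega,u)$ then gives $\mathbb E_t$. We call $u$ *admissible* if also $\|u\|^2:=\mathbb E\int_0^T|u_t|^2dt<\infty$.

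We use the following standard fact [21, Ch. 7], [22]. If $g$ is nonanticipating and $\int_0^T|g|^2dt<\infty$ a.s., then

$$\mathrm{Law}\big(\omega+\textstyle\int g\,dt\big)\ll\mathbb W,\quad\text{with relative entropy at most }C(1+\|g\|^2). \tag{5}$$

Let $\mathcal H$ be the Hilbert space of square integrable, $(\mathcal F_t)$-progressive, $\mathbb R^m$-valued processes. We call its elements *plans*. A plan is *simple* if, for some partition $0=r_0<r_1<\dots<r_{q+1}=T$, it equals $\alpha^i(\omega_{r_1},\dots,\omega_{r_i})$ on $[r_i,r_{i+1})$, with $\alpha^i\in C_b^\infty$. Simple plans are dense, and this remains true if $\mathbb P$ is replaced by any finite measure on path space.

Put $D=\binom{F_0}{B_0}$ and $b(X,\bar x,\bar u)=(F\bar u+H\bar x+H_0x^0,\ A_0x^0)$. The infinite population dynamics are

$$dX_t=b(X_t,\bar x_t,\bar u_t)dt+d\zeta_t,\qquad d\bar x_t=(A\bar x_t+B\bar u_t)dt,\qquad \zeta=\zeta^{u^0}:=\omega+D\textstyle\int u^0dt, \tag{6}$$

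with $\bar x_0=0$. Writing $\bar z=(\bar x,y)$, the averaged optimality conditions of the minor agents are

$$\bar u=-R_1^{-1}(N_1^\top\bar z+B^\top p),\qquad -dp=\big(A^\top p+[I,0](Q_1\bar z+N_1\bar u)\big)dt-d\mathcal M,\qquad p_T=[I,0]G_1\bar z_T,$$

where $\mathcal M$ is a martingale. Take $u^0=a\in\mathcal H$, put $\mathbb X=(X,\bar x)$, and eliminate $\bar u$. This gives constant matrices such that

$$d\mathbb X=(\mathbb A\mathbb X+\mathbb Cp+\mathbb Ba)dt+\mathbb S\,d\omega,\qquad -dp=(\mathbb Q\mathbb X+\mathbb Kp)dt-d\mathcal M,\qquad p_T=\mathbb G\mathbb X_T, \tag{7}$$

with $\mathbb S=\binom{I_{2n}}0$ and $\mathbb B=\mathbb SD$.

**Assumption 3.** The equation $-\dot\Pi=\Pi\mathbb A+\mathbb K\Pi+\Pi\mathbb C\Pi+\mathbb Q$, $\Pi_T=\mathbb G$, has a solution on $[0,T]$.

**Assumption 4.** $FR_1^{-1}B^\top G_{xy}F_0\ne0$, where $G_{xy}$ is the upper right block of $G_1$. Equivalently, $\mathbb S^\top\mathbb C\mathbb G\mathbb B\neq0$.

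*Remark 1.* Assumption 4 says that minor agents move $y$ when they expect the major agent to act near $T$. Assumption 3 does not involve the major agent's cost, and it always holds for small $T$.

It holds for every $T$ in the following scalar case: $A=H=0$, $N_1=0$, $B=1$, and the entries of $G_1,Q_1$ satisfy $G_{xx}+FG_{xy}\geq0$ and $Q_{xx}+FQ_{xy}\ge0$. Indeed, $\varpi=\Pi(F,0,1)^\top$ solves $-\dot\varpi=Q_{xx}+FQ_{xy}-\varpi^2/R_1$ with $\varpi_T\ge0$. Given $\varpi$, the equation for $\Pi$ is linear.

Assumptions 1–4 are in force from now on.

**Lemma 1.** *For $a\in\mathcal H$, system (7) has a unique square integrable solution, called the response to $a$. It is affine and continuous in $a$, and satisfies*

$$p_t=\Pi_t\mathbb X_t+s_t,\qquad s_t=\int_t^T\mathcal T(t,r)\Pi_r\,\mathbb E_t[\mathbb Ba_r+\mathbb S\mu_r]\,dr, \tag{8}$$

*where $\partial_t\mathcal T=-(\mathbb K+\Pi_t\mathbb C)\mathcal T$ and $\mathcal T(r,r)=I$. Against the resulting $y$, a minor agent's optimal control is $\bar u+K_t(x^i-\bar x)$, where $K$ is the optimal gain of its regulator with $y=0$.*

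*Proof.* By Itô's formula, the backward equation in (7) is equivalent to a linear backward equation for $p-\Pi\mathbb X$, whose unique solution is $s$. The forward equation is then linear.

Now add the optimality system of the regulator with $y=0$ to the averaged conditions above. The sum is the individual optimality system, which is sufficient by convexity [23]. ∎

Write $X^a,\bar u^a$ for the response and $\mathcal J_0(a),\mathcal J_1(a)$ for the corresponding costs. The Stackelberg, or commitment, cost is $\inf_{\mathcal H}\mathcal J_0$.

A *mean field feedback* is a nonanticipative Borel law $\bar u_t=\mathsf m_t(X)$ with the following property. For $\mathbb W$-a.e. $\zeta$, equation (6) has a unique solution with $\bar u\in L^2(0,T)$, and this solution is adapted to $\zeta$. Minor agents implement it by $u^i=\mathsf m(X)+K(x^i-\bar x)$. By (5), every admissible major control $u$ then has a cost $J_0(u;\mathsf m)\in[0,\infty]$.

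**Definition.** A plan $a$ is a *Nash equilibrium plan* if some mean field feedback $\mathsf m$ satisfies:

* (E1) under $u^0=a$, the solution of (6) is the response to $a$, and $X$ generates the same completed filtration as $\omega$;
* (E2) $J_0(u;\mathsf m)\ge\mathcal J_0(a)$ for every admissible $u$.

By (E1), minor agents respond optimally and $a$ is a feedback $\mathsf a(X)$ of the observations. Let $\mathcal E\subset\mathcal H$ be the set of Nash equilibrium plans.

### 4.2 Common Process: Infinite Population

In Sections 4.2 and 4.3, **$A_LF_0$ is injective**. A superscript $+$ denotes a left inverse. Define

$$\theta=B_0^+\sigma_0w^0,\qquad\omega^\perp=\omega-D\theta,\qquad\eta=y^L-F_0\theta .$$

If the major agent adds $\delta$ to the control expected of it, the population infers $\omega+D\Delta$ in place of $\omega$, where $\Delta=\int\delta\,dt$. This shifts $\theta$ by $\Delta$. It leaves $\omega^\perp$ unchanged, and hence also its first block $\eta$. A functional of $\omega^\perp$ is called *invariant*.

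Write $[x]_c=\max(-c,\min(x,c))$. Conditional expectations below are defined on all paths by means of (4).

**Lemma 2.** *There are $h_0,C>0$ such that, for $0<h\le h_0$ and $t+h\le T$, the following invariant $\mathcal F_{t+h}$-measurable functionals exist.*

*(a) For $\lambda\in\mathbb R^m$, a functional $\Psi^\lambda_{t,h}>0$ with*

$$\mathbb E_t\Psi^\lambda_{t,h}=\rho^\lambda_te^{\lambda\cdot\theta_t},\qquad\max\Big(e^{-C|\lambda|},\frac h{C(1+|\lambda|)}\Big)\le\rho^\lambda_t\le1 .$$

*(b) A functional $Y_{t,h}$ with $\mathbb E_tY_{t,h}=\mu_t$ and $\|Y_{t,h}\|_{L^3}\le Ch^{-1/2}$.*

*(c) For $\epsilon>0$, a symmetric scalar $\Theta$, independent of $\mathcal F_t$, with*

$$\mathbb E\Theta^2=\infty,\qquad\mathbb P(\Theta\ne0)\le\mathbb E|\Theta|^{3/2}\le\epsilon,\qquad\big|\mathbb E_r[\Theta]_c\big|\le(t+h-r)^{-1/3}$$

*for all $c\ge0$ and $r\in[t,t+h)$. For fixed $c$, the functional $\mathbb E_r[\Theta]_c$ is Lipschitz on bounded sets of paths, with constant $O((t+h-r)^{-1/2})$.*

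*Proof.* Put $E_h=\int_0^he^{A_Lr}dr$, which is invertible for small $h$. By (2),

$$\eta_{t+h}-\eta_t=E_hA_Ly^L_t+\int_0^he^{A_L(h-r)}\Gamma_{t+r}\,dr+\text{a Gaussian term}, \tag{9}$$

where the Gaussian term is independent of $\mathcal F_t\vee\sigma(\Gamma)$.

(a) Let $Z=(A_LF_0)^+\big(E_h^{-1}(\eta_{t+h}-\eta_t)-A_L\eta_t\big)$. Then $Z-\theta_t$ is the sum of an independent Gaussian term and $\int_0^hk(r)\Gamma_{t+r}dr$, where $|k|\le C/h$. Set

$$\psi_j=\mathbb E[e^{\lambda\cdot(Z-\theta_t)}\mid\Gamma_t=\gamma_j],\qquad\Psi^\lambda_{t,h}=e^{\lambda\cdot Z}/\max_j\psi_j .$$

Then $\rho^\lambda_t=\sum_j\pi^j_t\psi_j/\max_j\psi_j$. The chain integral is bounded, so $\psi_j/\psi_i\ge e^{-C|\lambda|}$.

The first $h'=h/(1+|\lambda|)$ units of time contribute at most $C$ to the chain's part of the exponent. All transition probabilities over time $h'$ are at least $h'/C$. Hence also $\psi_j/\psi_i\ge h'/C$.

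(b) The coordinates of $r\mapsto\mathbb E_t\mu_{t+r}$ lie in a fixed finite-dimensional space $\mathcal V$ of analytic functions, spanned by the entries of a matrix exponential. Let $\phi\in\mathcal V$ represent evaluation at $0$ in the inner product of $L^2(0,h)$.

Choose a basis of $\mathcal V$ with distinct vanishing orders at $0$. After rescaling to $(0,1)$ and normalizing, it converges to distinct monomials as $h\to0$. Thus $\int_0^h\phi^2\le C/h$ and $\int_0^h|\phi|\le C$. Take $Y_{t,h}=(\int_0^h\phi(r)d\eta_{t+r},\,0)$.

(c) Let $U$ be the first coordinate of

$$(\eta_{t+h}-\eta_{t+h/2})-e^{A_Lh/2}(\eta_{t+h/2}-\eta_t).$$

The term in $y^L_t$ cancels. Given $\mathcal F_t$ and $\Gamma_t=\gamma_j$, the variable $U$ therefore has a continuous positive density $\mathfrak p_j$ which depends only on $j$.

The subspaces $\{(\int_{-R}^R\phi\,\mathfrak p_j)_j:\phi\in L^\infty\}$ of $\mathbb R^M$ increase with $R$, so they stabilize at some $R_*$. The vector $(\int_{|x|>R}\mathfrak p_j)_j$ belongs to the final subspace and tends to zero. For large $R$ it thus equals $(\int\phi\,\mathfrak p_j)_j$, for some $|\phi|\le1$ supported in $[-R_*,R_*]$. The function $\frac12(1_{[-R,R]}+\phi)$ takes values in $[0,1]$ and has integral $\frac12$ against each $\mathfrak p_j$.

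Lyapunov's theorem [24] states that, for finitely many finite atomless measures, every $[0,1]$-valued function has the same integrals as some indicator. Applying it repeatedly gives disjoint sets $O_i^\pm\subset[-R,R]$, $i\ge2$, each of mass $4^{-i}$ under every $\mathfrak p_j$.

Let $\vartheta=\pm2^i$ on $O^\pm_i$ for $i\ge i_0$, and $\vartheta=0$ elsewhere. Then $\Theta=\vartheta(U)$ is symmetric, independent of $\mathcal F_t$, and has infinite second moment. As $i_0\to\infty$, $\mathbb E|\Theta|^{3/2}\to0$. Also $\|\vartheta\|_{L^{3/2}(\mathbb R)}\to0$, because $\mathfrak p_1$ is bounded below on $[-R,R]$.

Given $\mathcal F_r$ and $\Gamma_r$, the variable $U$ is a linear function of finitely many past values of $\omega$, plus a remainder independent of the past. The remainder has an independent Gaussian component of variance at least $(t+h-r)/C$. Its density thus has $L^3$ norm at most $C(t+h-r)^{-1/3}$, and a derivative of $L^1$ norm at most $C(t+h-r)^{-1/2}$. Hölder's inequality and (4) give the remaining claims for large $i_0$. ∎

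A Borel functional $\mathcal N$, bounded below, is a *score* if

$$\mathbb E\mathcal N(\omega+D\Delta)\ge\mathbb E\mathcal N(\omega)\quad\text{for every admissible }\delta,$$

and the left side is finite whenever $\delta$ is bounded. Scores form a convex cone, which contains the nonnegative integrable invariant functionals.

**Lemma 3.** *For $\beta>0$ and $t,h$ as above, there is an $\mathcal F_{t+h}$-measurable score $V^\beta_{t,h}\ge e^{\beta|\omega_t|}$. For bounded $\delta$, it satisfies $\mathbb EV^\beta_{t,h}(\omega+D\Delta)\le C(\beta,\|\delta\|_\infty)$, uniformly in $t,h$.*

*Proof.* Let $\Psi$ be the sum of $\Psi^\lambda_{t,h}$ over $\lambda\in\{\pm le_1,\dots,\pm le_m\}$, where the $e_i$ are the coordinate vectors. By Lemma 2(a), $\hat\Psi=\mathbb E_t\Psi$ lies between $e^{-Cl}e^{l|\theta_t|_\infty}$ and $2me^{l|\theta_t|_\infty}$.

Put $V=\Psi\hat\Psi^{-1/2}+\hat\Psi^{1/2}$ and $\tilde\omega=\omega+D\Delta$. Since $\Psi$ is invariant, the conditional mean of $V(\tilde\omega)$ at time $t$ is

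$$\hat\Psi(\omega)\hat\Psi(\tilde\omega)^{-1/2}+\hat\Psi(\tilde\omega)^{1/2}\ \ge\ 2\hat\Psi(\omega)^{1/2}=\mathbb E_tV(\omega).$$

The bounds on $\hat\Psi$ give the uniform estimate. Take $V^\beta_{t,h}=CV+e^{2\beta|\omega^\perp_t|}$, with $l$ and $C$ large. ∎

The next lemma shows that a smooth cost can be turned into a score by adding a nonnegative penalty of small mean. Fix a smooth compactly supported cutoff $0\le\mathsf c\le1$, equal to $1$ on the unit ball, and write $\omega^R_t=\mathsf c(\omega_t/R)\,\omega_t$.

**Lemma 4.** *Let $\nu$ be a finite measure on $[0,S]$, let $0<h\le\min(h_0,T-S)$, and put $W=\int e^{\beta|\omega_t|}\nu(dt)$. Let $\Xi$ be a functional of bounded Borel paths on $[0,S]$ such that:*

*(a) $|\Xi|\le CW$;*

*(b) $\Xi$ is $C^2$ for the uniform norm, and on $\{\|\omega\|_\infty\le R\}$ its first and second derivatives in a direction $k$ are bounded by $C_R\|k\|_{L^1(\nu)}$ and $C_R\|k\|^2_{L^2(\nu)}$;*

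*(c) $\Xi(\omega^R)\to\Xi(\omega)$ as $R\to\infty$, uniformly on each set $\{W\le R'\}$.*

*Then for every $\epsilon>0$ there is an $\mathcal F_{S+h}$-measurable score $\mathcal N\ge\Xi$, finite on every continuous path, with $\mathbb E\mathcal N\le\mathbb E\Xi+\epsilon$.*

*Proof.* Given $R'$, conditions (a) and (c) yield, for large $R$,

$$|\Xi(\omega)-\Xi(\omega^R)|\le\epsilon+\frac{2CW^2}{R'}\le\epsilon+\frac{C'}{R'}\int V^{2\beta}_{t,h}\,\nu(dt).$$

The right side is a score, of mean at most $2\epsilon$ when $R'$ is large. It therefore suffices to treat $\Xi(\omega^R)$ for fixed $R$.

For $d\in L^2(\nu;\mathbb R^m)$ let $\mathcal G(d)=\Xi((Dd+\omega^\perp)^R)$. This function is bounded. By (b), there is $C_*$, independent of $\omega$, such that $\mathcal G$ is $C_*$-Lipschitz for the $L^1(\nu)$ norm and $\mathcal G+C_*\|\cdot\|^2_{L^2(\nu)}$ is convex.

With $\lambda$ ranging over $\{\pm le_i\}$, define the invariant loss

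$$\mathcal L(d)=\mathcal G(d)+\epsilon\sum_\lambda\int e^{-\lambda\cdot d_t}\Psi^\lambda_{t,h}\,\nu(dt).$$

For nonanticipating $d$, Lemma 2(a) gives

$$\mathbb E\mathcal L(d)=\mathbb E\Big[\mathcal G(d)+\int\varphi_t(d_t-\theta_t)\nu(dt)\Big],\qquad\varphi_t(x)=\epsilon\sum_\lambda\rho^\lambda_te^{-\lambda\cdot x}. \tag{10}$$

The Hessian of $\varphi_t$ is at least $\epsilon hl^2/(C(1+l))$. For large $l$, the bracket in (10) is therefore strongly convex and lower semicontinuous in $d$. Hence (10) has a minimizer $d^*$ among progressive processes in $L^2(\nu\otimes\mathbb P)$. By Jensen's inequality conditional on $\omega$, it also minimizes among square integrable nonanticipating processes.

Put $x=d^*-\theta$. Then $\varphi_t(x_t)\le\varphi_t(0)+C_*|x_t|$ almost everywhere. Otherwise, replacing $d^*$ by $\theta$ on the progressive set where this fails would lower (10). Thus

$$\frac{\epsilon h}{C(1+l)}e^{l|x_t|_\infty}\le2m\epsilon+C_*|x_t| .$$

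It follows that $|x_t|$ is bounded by a deterministic number which tends to $0$ as $l\to\infty$. Choose a version of $d^*$ which obeys this bound on every path, and take $l$ so large that $\mathcal G(d^*)\ge\mathcal G(\theta)-\epsilon$.

Set $\mathcal N(\omega)=\mathcal L(d^*(\omega))+\epsilon$. Then $\mathcal N\ge\mathcal G(\theta)=\Xi(\omega^R)$. Comparison with $d=\theta$ gives

$$\mathbb E\mathcal N\le\mathbb E\Xi(\omega^R)+\epsilon\big(1+2m\nu([0,S])\big).$$

A shift of $\omega$ leaves $\mathcal L$ unchanged and replaces $d^*(\omega)$ by the nonanticipating process $d^*(\omega+D\Delta)$. It therefore cannot lower the mean. For bounded $\delta$ this process stays within a bounded distance of $\theta$, so (10) is finite. Hence $\mathcal N$ is a score. Since $\epsilon$ was arbitrary, the lemma follows. ∎

### 4.3 Major Agent's Incentive Problem: Infinite Population

Fix $\epsilon>0$ and a target $a^\circ=\alpha-N_0^\top\omega$, with $\alpha$ simple. Such targets are dense in $\mathcal H$. By Assumption 4, fix a unit vector $\mathbf e$ with $\mathbb S^\top\mathbb C\mathbb G\mathbb B\mathbf e\ne0$.

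Take $S\in(r_q,T)$ close to $T$, with $T-S\le\min(1,h_0)$. In this subsection, constants $C$ without a subscript may depend on $\alpha$, but not on $S$ or $\epsilon$. For $k\ge0$ put

$$t_k=T-2^{-k}(T-S),\qquad\tau_k=t_{k+1}-t_k,\qquad t_k'=t_k+\tau_k/2,\qquad I_k=[t_k',t_{k+1}).$$

Write $\theta(I_k)=\theta_{t_{k+1}}-\theta_{t_k'}$.

#### 4.3.1 Control Pulses

For $k\ge1$, let $\Theta_k$ be given by Lemma 2(c) on $[t_k,t_k']$, with a parameter $\epsilon_k\le\tau_k^{3/2}$ to be fixed in Lemma 5. The $\Theta_k$ are independent, and $\sum_k\|\Theta_k\|_{L^{3/2}}\le1$.

Let $\kappa_0=0$ and $\kappa_k=[\Theta_k]_{c_k}$, where the caps $c_k$ will be $\mathcal F_{t_k}$-measurable. With $L=N_0^\top+D^\top G_0$, the candidate plan is

$$a_t=a^\circ_t\quad(t<S),\qquad a_t=-LX_t+\sum_{k\ge1}\kappa_k\mathbf e\,1_{I_k}(t)\quad(t\ge S). \tag{11}$$

The feedback term replaces $\mathbb A$ by $\mathbb A-1_{[S,T]}\mathbb BL\mathbb S^\top$. This perturbation is small in $L^1(0,T)$. For $S$ near $T$, the perturbed Riccati equation therefore has a solution uniformly close to the original one. In this subsection $\Pi$ and $\mathcal T$ refer to the perturbed equation. Formula (8) becomes

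$$s_t=s^\circ_t+\sum_k\mathbb E_t[\kappa_k]\,\mathsf s^k(t),\qquad\mathsf s^k(t)=\int_{I_k\cap[t,T]}\mathcal T(t,r)\Pi_r\mathbb B\mathbf e\,dr. \tag{12}$$

By the Markov property of $(\omega,\Gamma)$,

$$s^\circ_t=\sum_j\pi^j_t\,\mathsf f_j(t,\omega_{r_1\wedge t},\dots,\omega_{r_q\wedge t},\omega_t), \tag{13}$$

where each $\mathsf f_j(t,\cdot)$ is the sum of a linear map and a $C_b^\infty$ map, with uniform bounds.

The factor $\mathbb E_t[\kappa_k]$ vanishes for $t\le t_k$, by symmetry, and equals $\kappa_k$ for $t\ge t_k'$. On $[t_k,t_k')$ it is bounded by $\iota(t):=(t_k'-t)^{-1/3}$. Set $\iota=0$ elsewhere, so that $\iota\in L^2(0,T)$.

Consequently, $\xi=(\mathbb X,p)$ on $[0,t_{k+1}]$ depends only on the caps $c_1,\dots,c_k$. Let $\chi^k$ be the deterministic contribution to $\xi$ of the inputs $\mathbf e1_{I_k}$ in (11) and $\mathsf s^k1_{[t_k',T]}$ in (12). Let $\nu$ be Lebesgue measure plus unit masses at $r_1,\dots,r_q,S$. Gronwall's inequality gives $|\chi^k|\le C\tau_k$ and

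$$\Big|\xi_t-\sum_k\kappa_k\chi^k_t\Big|\le C\big(\mathsf M_t+\iota(t)\big),\qquad\mathsf M_t=1+|\omega_t|+\int_{[0,t]}|\omega_r|\,\nu(dr). \tag{14}$$

For the component $X$, the term $\iota$ can be omitted.

#### 4.3.2 Penalties

Define the quadratic form $\ell(\xi)=\frac12X^\top(Q_0-L^\top L)X+X^\top G_0\,b(X,\bar x,\bar u)$. Put

$$q_k=\frac{\tau_k}4+\int_S^T\ell(\chi^k_t)dt=\frac{\tau_k}4+O(\tau_k^3).$$

For $S$ near $T$, we have $\tau_k/8\le q_k\le\tau_k$.

Let $\mathsf v=a+N_0^\top X$ before $S$, and $\mathsf v=a+LX$ afterwards. For $k\ge0$, set

$$\begin{aligned}\Xi&=\int_0^Sf_0(X_t,a_t)dt+\tfrac12X_S^\top G_0X_S+\int_0^S\mathsf v_t\cdot d\theta_t,\\ \Xi_k&=\int_{t_k}^{t_{k+1}}\Big(\ell(\xi_t)-\sum_{1\le j\le k}\kappa_j^2\ell(\chi^j_t)+X_t^\top G_0Y_{t,\tau_{k+1}}\Big)dt+\kappa_k\mathbf e\cdot\theta(I_k).\end{aligned}\tag{15}$$

Before $S$, the process $\mathsf v=\alpha+N_0^\top(X-\omega)$ has finite variation. We define its integral against $\theta$ by integration by parts.

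*The initial penalty.* The functional $\Xi$ is a quadratic polynomial in $(\omega,\alpha,s^\circ)$. It is continuous for the norm of $L^2(\nu)\times L^2(dt)\times L^2(dt)$ on $[0,S]$, with the partition of $\alpha$ fixed. We check the conditions of Lemma 4.

* Condition (a) follows from (13).
* For (b), differentiate (4). On bounded sets, the first two derivatives of $\pi_t$ in a direction $k$ are bounded by $C_R(|k_t|+\int|k|d\nu)$ and $C_R(|k_t|^2+\int|k|^2d\nu)$. The same bounds follow for $\alpha$, $s^\circ$, $X$ and $\frac d{dt}(X-\omega)$. This gives (b).
* For (c), take $\beta$ large. Uniformly on $\{W\le R'\}$, we have $\omega^R\to\omega$ in $L^2(\nu)$, and the coefficients in (4) converge in $L^1(dt)$. By Gronwall's inequality, $\varrho$ converges uniformly and $\sum_j\varrho^j$ stays bounded away from zero. So $\pi$ converges in measure. Since $W$ bounds $\int|\omega|^4d\nu$, both $\alpha$ and $s^\circ$ converge in $L^2(dt)$, uniformly on that set.

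Lemma 4, with $h=\tau_0$, gives an $\mathcal F_{t_1}$-measurable score $\mathcal N\ge\Xi$ with $\mathbb E(\mathcal N-\Xi)\le\epsilon$.

*The later penalties.* Let $\Lambda=\sum_{j\le k}|\Theta_j|$ and $Y=Y_{t,\tau_{k+1}}$. By (14) and Young's inequality, the integrand of $\Xi_k$ is bounded in absolute value by

$$C\Big(\mathsf M_t^3+\iota^2+\iota\Lambda+\Lambda^{3/2}+\sum_{i<j\le k}|\Theta_i\Theta_j|+|Y|^{3/2}+\Lambda|Y|\Big).$$

All terms except the first are invariant. By Lemma 2, independence and Hölder's inequality, their integrals over $[t_k,t_{k+1}]$ have mean at most $C\tau_k^{1/4}$. Moreover,

$$|\kappa_k\mathbf e\cdot\theta(I_k)|\le\tau_k|\theta(I_k)|^3+\tau_k^{-1/2}|\Theta_k|^{3/2}.$$

Since $1+|\omega_r|^3\le CV^1_{r,\tau_{k+1}}$, we obtain

$$|\Xi_k|+\tau_k|\theta(I_k)|^3\le\mathcal N_k:=\int V^1_{r,\tau_{k+1}}\,\nu_k(dr)+\mathcal I_k. \tag{16}$$

Here $\nu_k$ is a deterministic measure on $[0,t_{k+1}]$ of mass at most $C\tau_k$, and $\mathcal I_k\ge0$ collects the invariant terms. Thus $\mathcal N_k$ is an $\mathcal F_{t_{k+2}}$-measurable score which does not depend on the caps. For bounded $\delta$,

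$$\mathbb E\mathcal N_k(\omega+D\Delta)\le C(\|\delta\|_\infty)\,\tau_k^{1/4}. \tag{17}$$

*The caps.* The map $\mathfrak g_k(c)=\mathbb E([\Theta_k]_c^2)$ is a continuous increasing bijection of $[0,\infty)$. Define recursively

$$\Phi_1=\mathcal N-\Xi,\qquad\Phi_{k+2}=\mathcal N_k-\Xi_k\quad(k\ge0),\qquad c_k=\mathfrak g_k^{-1}(\Phi_k/q_k). \tag{18}$$

The recursion is well defined, because $\Xi_k$ uses only $c_1,\dots,c_k$. Each $\Phi_k$ is nonnegative and $\mathcal F_{t_k}$-measurable. By (16),

$$\tau_k|\theta(I_k)|^3\le\Phi_{k+2}\le2\mathcal N_k. \tag{19}$$

In particular,

$$\sum_kq_k\mathbb E\kappa_k^2=\sum_k\mathbb E\Phi_k\le\epsilon+C(T-S)^{1/4}.$$

Hence $a\in\mathcal H$, and $\xi$ is a square integrable solution of (7). By Lemma 1 it is the response to $a$. Furthermore,

$$\|a-a^\circ\|^2\le C\big(\epsilon+(T-S)^{1/4}\big). \tag{20}$$

#### 4.3.3 Closed-Loop System

Consider the maps $\omega\mapsto X(\omega)-X_0$ and $\omega\mapsto\omega+D\int a(\omega)dt$. Each is the identity plus the time integral of a nonanticipative functional.

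Work successively on $[0,t_1]$, $[t_1,t_1']$, $I_1$, and so on, with the earlier path fixed. On each interval the relevant caps are fixed, as are the amplitudes already revealed. By (4), (13) and Lemma 2(c), the functional has linear growth and is Lipschitz on bounded sets, with time-integrable constants. Picard iteration shows that both maps are bijections of the continuous paths on $[0,T)$ starting at $0$, with nonanticipative Borel inverses.

Define $\mathsf m(X)$ and $\mathsf a(X)$ by evaluating $\bar u$ and $a$ at the inverse image of the observed path $X$. Under $\mathsf m$, equation (6) has the unique solution $X(\tilde\omega)$, where

$$\tilde\omega+D\textstyle\int a(\tilde\omega)dt=\zeta .$$

We have $\tilde\omega^\perp=\zeta^\perp$ and $\sum_k\mathbb P(\Theta_k\ne0)<\infty$. So for $\mathbb W$-a.e. $\zeta$ only finitely many pulses occur. Gronwall's inequality then extends the solution to $T$, with $\bar u\in L^2(0,T)$. Thus $\mathsf m$ is a mean field feedback, and (E1) holds.

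Suppose the major agent uses an admissible control $u$. A tilde will denote evaluation at $\tilde\omega$, while $X$ and $\mathbb X$ denote the realized states. Then

$$\tilde\omega=\omega+D\Delta,\qquad\delta=u-\tilde a=u-\mathsf a(X),\qquad q_k\mathbb E\tilde\kappa_k^2=\mathbb E\tilde\Phi_k. \tag{21}$$

The last identity holds in $[0,\infty]$, because $\Theta_k$ is invariant and independent of the past of $(\omega,u)$ at $t_k$.

The next lemma rules out indefinite postponement of the penalties.

**Lemma 5.** *The $\epsilon_k$ can be chosen so that every admissible $u$ with $J_0(u;\mathsf m)<\infty$ satisfies $\sum_k\tau_k\mathbb E\tilde\kappa_k^2<\infty$.*

*Proof.* Put $\mathsf J=1+J_0(u;\mathsf m)$. Assumption 2 gives $\mathbb E\int_0^T(|X|^2+|u|^2)dt\le C\mathsf J$. The realized state satisfies, with the original matrix $\mathbb A$,

$$d\mathbb X=\big((\mathbb A+\mathbb C\Pi)\mathbb X+\mathbb C\tilde s+\mathbb Bu\big)dt+\mathbb S\,d\omega. \tag{22}$$

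Let $Z_k=1+\|\omega\|_\infty+\|u\|_{L^2(0,T)}+\sum_{j<k}|\tilde\kappa_j|$. Apply Gronwall's inequality to (21) and (22), using (11)–(13). For $0\le r\le\tau_k/2$,

$$\sup_{t\le t_k'+r}\big(|\mathbb X_t|+|\tilde\omega_t|\big)\le C(Z_k+r|\tilde\kappa_k|).$$

Substitute this into (22). Since $\mathsf s^k$ is Lipschitz,

$$\big|X_{t_k'+r}-r\tilde\kappa_k\mathbf c_k\big|\le C(Z_k+r^2|\tilde\kappa_k|),$$

where

$$\mathbf c_k=\mathbb S^\top\mathbb C\,\mathsf s^k(t_k')=\tfrac{\tau_k}2\big(\mathbb S^\top\mathbb C\mathbb G\mathbb B\mathbf e+O(T-S)\big).$$

For $S$ near $T$, all the $\mathbf c_k$ are nonzero. Squaring and integrating over small $r$ gives

$$\tilde\kappa_k^2\le C_k\Big(Z_k^2+\int_0^T|X|^2dt\Big).$$

By induction, and after enlarging the constants, $\mathbb E\tilde\kappa_k^2\le C_k\mathsf J$.

These constants do not depend on $u$, on the caps or on the $\epsilon_j$. Indeed, the only property of the $\Theta_j$ used was the bound $|\mathbb E_t\kappa_j|\le\iota(t)$ on $[t_j,t_j')$.

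By (19) and (21), $\mathbb E|\tilde\theta(I_k)|^3\le C_{k+2}\mathsf J$. Also,

$$\frac{\tau_k}2\tilde\kappa_k\mathbf e=1_{\{\Theta_k\ne0\}}\Big(\theta(I_k)-\tilde\theta(I_k)+\int_{I_k}(u+LX)dt\Big).$$

Hölder's inequality now yields

$$\tau_k\mathbb E\tilde\kappa_k^2\le C_k'\epsilon_k^{1/3}\mathsf J+C\,\mathbb E\int_{I_k}|u+LX|^2dt,$$

with $C_k'$ again independent of $u$ and of the $\epsilon_j$. Choose $\epsilon_k$ so that $C_k'\epsilon_k^{1/3}\le2^{-k}$, and sum over $k$. ∎

### 4.4 Nash and $\epsilon$-Nash Equilibria

**Theorem 6.** *Let Assumptions 1–4 hold, with the normalization $R_0=I$.*

*(i) If $A_LF_0$ is injective, then $\mathcal E$ is dense in $\mathcal H$. In particular, Nash equilibria exist, and*

$$\inf_{\mathcal E}\mathcal J_0=\inf_{\mathcal H}\mathcal J_0,\qquad\sup_{\mathcal E}\mathcal J_0=\infty .$$

*The approximating equilibria can be chosen so that every admissible $u$ satisfies*

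$$J_0(u;\mathsf m)\ge\mathcal J_0(a)+\tfrac12\mathbb E\int_0^T|u_t-\mathsf a_t(X)|^2dt, \tag{23}$$

*and so that, for every bounded admissible $\delta$, the deviation $u=\mathsf a(X)+\delta$ is admissible, has finite cost and leaves $\bar u$ square integrable.*

*(ii) If $A_LF_0$ is not injective, then $\mathcal E$ is nowhere dense in $\mathcal H$.*

*(iii) Let $a$ belong to the closure of $\mathcal E$. In case (i), this is any $a\in\mathcal H$. There are $\epsilon_N$-Nash equilibria of (1)–(3), with $\epsilon_N\to0$, in which each agent uses a Lipschitz feedback of its own observed history, with Lipschitz constants that may depend on $N$. Along them, $u^0\to a$ and $u^{(N)}\to\bar u^a$ in mean square, $J_0\to\mathcal J_0(a)$, and $J_i\to\mathcal J_1(a)$.*

*Proof.* **Part (i):** Use the construction of Section 4.3. Let $u$ be admissible with finite cost, since (23) is trivial otherwise. By Lemma 5, $\delta$ is admissible, $\tilde\xi$ and $\tilde{\mathsf v}$ are square integrable, and $\mathbb E\sup_t|X_t|^2<\infty$.

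Apply Itô's formula to $\frac12X^\top G_0X$ on $[S,T]$, and substitute $u=\tilde a+\delta$. With $c_S=\frac12(T-S)\operatorname{tr}(G_0\Sigma)$,

$$\begin{aligned}J_0(u;\mathsf m)=c_S+\tfrac12\|\delta\|^2+\mathbb E\Big[&\int_0^Sf_0(X,\tilde a)dt+\tfrac12X_S^\top G_0X_S+\int_0^T\tilde{\mathsf v}\cdot\delta\,dt\\&+\int_S^T\big(\tfrac12|\tilde{\mathsf v}|^2+\ell(\tilde\xi)+X^\top G_0\,\mu(\omega)\big)dt\Big].\end{aligned}$$

We make two substitutions inside the expectation, on $[0,S]$ and on each $[t_k,t_{k+1}]$. First, $\theta$ is a martingale and $d\tilde\theta=d\theta+\delta\,dt$, so $\tilde{\mathsf v}\cdot\delta\,dt$ may be replaced by $\tilde{\mathsf v}\cdot d\tilde\theta$. Second, by Lemma 2(b), $\mu_t(\omega)$ may be replaced by the invariant functional $Y_{t,\tau_{k+1}}$.

By (15) and the definition of $q_k$,

$$J_0(u;\mathsf m)=c_S+\tfrac12\|\delta\|^2+\mathbb E\tilde\Xi+\sum_{k\ge0}\mathbb E\tilde\Xi_k+\sum_{k\ge1}q_k\mathbb E\tilde\kappa_k^2 .$$

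Both series converge absolutely, by Lemma 5 and the square integrability just noted. Using (21) and (18),

$$J_0(u;\mathsf m)=c_S+\tfrac12\|\delta\|^2+\mathbb E\mathcal N(\omega+D\Delta)+\sum_{k\ge0}\mathbb E\mathcal N_k(\omega+D\Delta).$$

The choice $u=a$ gives $\delta=0$. Since $\mathcal N$ and the $\mathcal N_k$ are scores, (23) follows. Hence $a\in\mathcal E$.

Estimate (20) proves density. The statements on costs follow because $\mathcal J_0$ is continuous and unbounded above.

For bounded $\delta$, put $\tilde\omega=\omega+D\Delta$ and $u=\tilde a+\delta$. Then $\mathbb E\tilde\Phi_1<\infty$, because $\mathcal N$ is a score and $\Xi$ has quadratic growth. By (17) and (19),

$$\sum_kq_k\mathbb E\tilde\kappa_k^2=\sum_k\mathbb E\tilde\Phi_k<\infty .$$

The remaining claims follow from (11) and (14).

**Part (ii):** Take a unit vector $\mathbf e$ with $A_LF_0\mathbf e=0$, a smooth deterministic scalar function $\phi$, and $R>0$. Let $\tau$ be the first time, capped at $T$, at which the pathwise integral

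$$\mathsf Z_t=\int_0^t\phi_r(D\mathbf e)^\top\Sigma^{-1}\big(d\omega_r-(A_Ly^L_r,0)dr\big)$$

reaches $R$. Define

$$\tilde\omega=\omega+D\mathbf e\int_0^{\cdot\wedge\tau(\tilde\omega)}\phi\,dr .$$

This is unambiguous, since $\tau(\tilde\omega)=\tau(\omega+D\mathbf e\int\phi\,dr)$.

The shift does not change $A_Ly^L$. Conditionally on $\Gamma$, Girsanov's theorem therefore gives the law of $\tilde\omega$ a density at most $Ce^{\mathsf Z_\tau}\le Ce^R$ with respect to that of $\omega$. So the law of $\tilde\omega$ has a bounded density with respect to $\mathbb P$.

Let $a\in\mathcal E$. The control $u=a(\tilde\omega)+\phi\mathbf e1_{[0,\tau(\tilde\omega)]}$ is admissible, and $\zeta^u=\zeta^a(\tilde\omega)$. By (E1), it produces the state $X^a(\tilde\omega)$. Write $\mathcal C$ for the major agent's pathwise cost. Then (E2) gives

$$\mathbb E\Big[\mathcal C\big(X^a,\ a+\phi\mathbf e1_{[0,\tau]}\big)(\tilde\omega)\Big]\ge\mathcal J_0(a). \tag{24}$$

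Because the density is bounded, both sides are continuous in $a\in\mathcal H$. Hence (24) holds on the closure of $\mathcal E$.

Now let $\alpha$ be simple and $\varepsilon>0$. Take $a=\alpha+\varepsilon\mathbf e\sin(lt)$ and $\phi=-\varepsilon\sin(lt)$. By (4) and (8), $X^\alpha$ is a continuous functional of linear growth. The difference $X^a-X^\alpha$ is deterministic and tends to zero uniformly as $l\to\infty$. So does $\int\phi\,dr$.

Let $R\to\infty$ and then $l\to\infty$. By dominated convergence, the left side of (24) tends to $\mathcal J_0(\alpha)$, while the right side tends to $\mathcal J_0(\alpha)+\varepsilon^2T/4$. Thus $a$ lies outside the closure of $\mathcal E$ for large $l$. Such plans are dense, which proves (ii).

**Part (iii):** By a diagonal argument, it suffices to treat $a\in\mathcal E$. Let $\mathsf m$ be its mean field feedback, and write $\bar u=\mathsf n(\zeta)$ for the solution of (6).

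Choose simple functionals $\mathsf n^l$ which converge to $\mathsf n$ in mean square under the finite measure

$$\mathrm{Law}(\zeta^a)+\big(1+\|\mathsf n\|^2_{L^2(0,T)}\big)^{-1}\mathbb W .$$

Choose simple plans $a^l\to a$ so fast that also $\mathsf n^l(\zeta^{a^l})\to\bar u^a$ in $\mathcal H$.

In the finite game, each agent computes $(\hat\zeta,\hat x)$ from $X$, starting at zero, by

$$d\hat\zeta=dX-b\big(X,\hat x,\mathsf n^l(\hat\zeta)\big)dt,\qquad d\hat x=\big(A\hat x+B\mathsf n^l(\hat\zeta)\big)dt .$$

The agents use the laws

$$u^0=a^l\big(\hat\zeta-D\textstyle\int u^0dt\big),\qquad u^i=\mathsf n^l(\hat\zeta)+K(x^i-\hat x).$$

These are defined by recursion over a finite partition, and they are Lipschitz in the observed paths.

For conforming minor agents, the processes $x^i-\hat x$ solve autonomous linear equations. They are independent, identically distributed and centred. Hence, whatever the major agent does,

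$$\hat\zeta=\zeta^{u^0}+\mathsf e^N,\qquad\mathbb E\int_0^T|\dot{\mathsf e}^N|^2dt\le C/N, \tag{25}$$

with $C$ independent of $l$. When all agents conform, controls and costs therefore have the stated limits as $N\to\infty$ and then $l\to\infty$.

*Minor agents.* Consider a profitable deviation $u^i$. Its cost bounds $\|u^i+R_1^{-1}N_1^\top z^i\|$. Since $a^l$ and $\mathsf n^l$ are bounded, Gronwall's inequality gives $\|u^i\|\le C_l$. The deviation thus changes $\dot{\mathsf e}^N$ by at most $C_l/N$ in norm.

It follows that $y$ converges to the component $y^a$ of $X^a$ as $N\to\infty$ and then $l\to\infty$. The convergence is in mean square for the uniform norm, and is uniform over profitable deviations. The same Gronwall argument then bounds $\|u^i\|$ independently of $l$. The deviator's cost is therefore within $o(1)$ of its cost against $y^a$. By Lemma 1, the latter is at least $\mathcal J_1(a)$.

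*Major agent.* Let $l\to\infty$ along any sequence, let $N_l\ge l$, and let $u^l$ be deviations with bounded costs. Then $\|u^l\|$ is bounded, so $(\omega,\int u^ldt,\mathsf e^{N_l})$ is tight. Along a subsequence, Skorokhod's representation gives almost sure uniform convergence to $(\omega,\int u\,dt,0)$, with $\|u\|<\infty$.

The limit $u$ is nonanticipating. Indeed, let $f,g$ be bounded, with $f$ continuous and depending only on the past of $(\omega,\int u^ldt)$ at time $t$. Then $\mathbb E[f\,(g(\omega)-\mathbb E_tg)]=0$. This identity passes to the limit because the law of $\omega$ is fixed.

By (5) and (25), the laws of the processes $\hat\zeta^l$ have bounded entropy relative to $\mathbb W$. They are therefore uniformly absolutely continuous. Also $\mathsf n^l\to\mathsf n$ in $\mathbb W$-measure, and $\hat\zeta^l\to\zeta^u$. Lusin's theorem now gives $\mathsf n^l(\hat\zeta^l)\to\mathsf n(\zeta^u)$ in probability, in $L^2(0,T)$.

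The states consequently converge uniformly, in probability, to the state under $(u,\mathsf m)$. The pathwise cost is nonnegative and lower semicontinuous in $(X,\int u\,dt)$. By Fatou's lemma and (E2), the lower limit of the costs of $u^l$ is at least $J_0(u;\mathsf m)\ge\mathcal J_0(a)$.

Hence, for each $\epsilon>0$ and each sufficiently large $l$, the profile is an $\epsilon$-Nash equilibrium for all large $N$. Letting $l$ increase slowly with $N$ completes the proof. ∎

*Remark 2.* In the equilibria of part (i), every admissible deviation has $\int_0^T|\delta|^2dt<\infty$ a.s. By (5), the law of the public history then remains absolutely continuous with respect to its equilibrium law. No threat is therefore confined to histories of equilibrium probability zero.

## 5 Conclusions

Under Assumptions 1–4, a single rank condition decides whether the major agent's equilibrium controls are dense or nowhere dense. In the dense case, the same game has exact mean field equilibria arbitrarily close to the commitment outcome, and others of arbitrarily high cost. Every plan, with its response, is then a limit of approximate equilibria of the finite games.

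The construction uses history dependence and rare, very large controls, and unbounded deviations may have infinite cost. It makes no claim about linear, Markov or uniformly Lipschitz strategies, or about bounded control sets. In particular, it does not address the uniqueness among linear laws asserted in [3]. It shows that, in the dense case, some further restriction on strategies is necessary for the model to predict the major agent's behaviour.
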